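# Deep Leaky ReLU networks can be trained at the minimal width on arbitrary smoothed data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of fixed depth needs width of order $\sqrt n$ to fit $n$ arbitrary labels. We prove that this width, up to logarithmic factors, also suffices for training. The activation is any Leaky ReLU, including ReLU and the absolute value. The inputs are arbitrary points with a small Gaussian perturbation, in dimension at least of order $\sqrt n\,\mathrm{polylog}\,n$. The bounded labels may be chosen after the initialization is drawn. Starting from He initialization and training all hidden layers, spectral gradient descent with momentum (Muon) reaches any prescribed training error in polynomial time. The main step is a lower bound on the nuclear norm of the gradient. It holds throughout a spectral-norm ball around the initialization, including at points of nondifferentiability.

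## 1 INTRODUCTION

Neural networks fit arbitrary labels in practice when their number of parameters is moderately larger than the number $n$ of samples. Convergence proofs for deep ReLU networks require far more parameters. This paper closes that gap, up to logarithmic factors, for smoothed inputs and a spectral optimizer.

Two lines of work lead to our question. The first treats general separated data. Allen-Zhu et al. (2019) proved that gradient descent trains deep ReLU networks of polynomial width, and Zou and Gu (2019) reduced the dependence on the sample size to $n^8$. Guo, Li and Lerman (2024) covered every Leaky ReLU, with dependence $n^5$, and listed the size of this width among the main limitations of their theory. Nguyen (2021) needs only one wide layer, of linear, quadratic or cubic width depending on the initialization. Kawaguchi and Huang (2019) need only $\tilde O(n)$ parameters for analytic activations. Each of these results uses a layer with at least $n$ neurons.

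The second line studies widths near $\sqrt n$. Explicit constructions show that such networks can represent the labels (Yun et al., 2019; Vershynin, 2020). Soudry and Carmon (2016) gave a qualitative smoothed analysis of their differentiable local minima. For two layers and random isotropic inputs, Daniely (2020) proved approximate memorization by SGD, and Montanari and Zhong (2022) proved invertibility of the tangent kernel. The closest result to ours is that of Bombari et al. (2022), who proved convergence of gradient descent for deep networks of width $\tilde O(\sqrt n)$. They assume a smooth activation and i.i.d. inputs with Lipschitz concentration. Their initialization duplicates the last hidden layer and multiplies the output weights by a large factor.

We use spectral gradient descent (Carlson et al., 2015), whose momentum version is known as Muon (Jordan et al., 2024). Kim et al. (2026) analyzed its storage capacity in associative memory, and Roy and Chakraborty (2026) bounded its training loss on wide ReLU networks.

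Our contributions are the following.

1. We prove polynomial-time training of deep Leaky ReLU networks of width $\tilde O(\sqrt n)$ from He initialization. The exponent $1/2$ is optimal.
2. The inputs need no common distribution, isotropy or incoherence. Before the perturbation they may form any number of clusters, lie on a curve, or coincide.
3. We prove that every stationary point in a spectral-norm ball of radius $1/\mathrm{polylog}\,n$ around the initialization is a global minimum, for every differentiable convex loss.

§2 describes the model, §3 states the results, §4 explains the proofs, and §5 discusses limitations. The appendix contains the remaining proofs.

## 2 PROBLEM SETUP

Fix a depth $L\ge1$ and a parameter $\alpha<1$. We use the rescaled Leaky ReLU $\sigma$ of Guo et al. (2024). Its slope is $\sigma_+=1/\sqrt{1+\alpha^2}$ on $[0,\infty)$ and $\sigma_-=\alpha\sigma_+$ on $(-\infty,0)$. The network is
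$$h_0=Ax,\qquad g_l=W_lh_{l-1},\qquad h_l=\sigma(g_l)\quad(1\le l\le L),\qquad f(x;W)=\langle B,h_L\rangle .$$
Layers $0,\dots,L-1$ have width $m$, and layer $L$ has width $M=\lceil m\log m\rceil$. As in that paper, $A$ and $B$ stay fixed and $W=(W_1,\dots,W_L)$ is trained. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_*$ for the nuclear norm.

The data model is a smoothed one, in the spirit of Spielman and Teng (2004).

**Assumption 2.1.** Let $\tau\in(0,1]$ be a constant and let $p\ge2m$. The inputs are $x_i=u_i+\tau\zeta_i$, where $u_1,\dots,u_n$ are arbitrary fixed points of the unit ball of $\mathbb R^p$ and the $\zeta_i\sim N(0,I_p/p)$ are independent.

**Algorithm 1 (initialization).** Draw all entries independently. Those of $A$ are $N(0,1)$, those of each $W_l^0$ are $N(0,2/m)$, and those of $B$ are $N(0,1/M)$.

By homogeneity, this is the scalar-output model of Guo et al. (2024), except that the last hidden layer is wider by a logarithmic factor.

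For labels $y_i\in[-1,1]$ and residuals $e_i=f(x_i;W)-y_i$, set
$$\mathcal L(W)=\sum_{i=1}^n(\cosh e_i-1)\ \ge\ \frac12\sum_{i=1}^ne_i^2,\qquad \mathcal F=\log(1+\mathcal L).$$
For a matrix with compact singular value decomposition $USV^\top$, let $\mathrm{polar}(USV^\top)=UV^\top$.

**Algorithm 2 (training).** The inputs are a target error $\varepsilon\in(0,1)$, an averaging parameter $\mu$ and a learning rate $\eta$. Set $Z^{-1}=0$. At step $t\geq 0$, draw $\xi^t$ uniformly from the Frobenius ball of radius $\varepsilon m^{-20}$ and update
$$Z^t=(1-\mu)Z^{t-1}+\mu\nabla\mathcal F(W^t+\xi^t),\qquad W_l^{t+1}=W_l^t-\eta\,\mathrm{polar}(Z_l^t)\quad(1\le l\le L).$$

The tiny perturbation $\xi^t$ lets us analyze discrete steps across the kinks of $\sigma$.

## 3 MAIN RESULTS

Constants depend only on $L,\alpha,\tau$, and $m$ is sufficiently large. A quantity is *negligible* if it is at most $e^{-c\log^2m}$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

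**Theorem 3.1 (Convergence).** In the setting of §2, there is a constant $C_1$ such that the following holds whenever
$$m\ge\sqrt n\,(\log m)^{C_1}.$$
W.o.p. over the inputs and the initialization, for every $y\in[-1,1]^n$ and every $\varepsilon\in(0,1)$, Algorithm 2 with $\mu=(\varepsilon/m)^{C_1}$ and $\eta=\mu^3$ reaches $\mathcal L\le\varepsilon$ within $1/\eta$ steps, w.o.p. over its own randomness.

The network has $O(m^2\log m)$ trained parameters, so $n\,\mathrm{polylog}\,n$ parameters suffice. No algorithm can do with fewer than $n$. Indeed, the outputs are a locally Lipschitz function of $W$, so with fewer parameters the attainable label vectors form a null set.

Theorem 3.1 follows from a property of the landscape. For a radius $\omega$, let
$$\mathcal W=\{W:\ \|W_l-W_l^0\|\le\omega\text{ for all }l\}.$$
Write $h_i$ for the value of $h_{L-1}$ at $x_i$. Vectors $d_i\in[\sigma_-,\sigma_+]^M$ are *admissible* at $W$ if $d_{ik}=\sigma'(g_{L,k}(x_i))$ whenever $|g_{L,k}(x_i)|>m^{-10}$. For a loss $\sum_i\phi_i(f(x_i;W))$ with $\phi_i\in C^1$, the $W_L$-block of every Clarke subgradient is $\sum_is_i\,\mathrm{diag}(B)d_ih_i^\top$, with admissible $d_i$ and $s_i=\phi_i'(f(x_i;W))$.

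**Theorem 3.2 (Gradient bound).** In the setting of §2, let $m\le n\le m^2$. There is a constant $C_0$ such that, with $\omega=(\log m)^{-C_0}$, w.o.p.
$$\Big\|\sum_{i=1}^ns_i\,\mathrm{diag}(B)\,d_ih_i^\top\Big\|_*\ \ge\ \frac{m}{\sqrt n\,(\log m)^{C_0}}\,\|s\|_1$$
simultaneously for all $W\in\mathcal W$, all admissible $d_i$ and all $s\in\mathbb R^n$.

At a stationary point the left side vanishes, so every $\phi_i'$ vanishes. This gives the following consequence, which includes the square loss.

**Corollary 3.3.** On the same event, for all differentiable convex $\phi_i$, every Clarke stationary point of $\sum_i\phi_i(f(x_i;W))$ that lies in $\mathcal W$ is a global minimizer.

The gradient bound of Guo et al. (2024) holds in a ball of radius $O(n^{-3/2})$. The ball here is large enough that a $1/\mathrm{polylog}\,n$ fraction of all activation signs can change within it.

## 4 IDEAS OF PROOFS

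### 4.1 Proof Sketch

The letters $c,C$ denote positive constants, and $K$ denotes a factor $(\log m)^C$. All three may change from line to line. We set
$$T=(\log m)^D,\qquad \omega=T^{-14},\qquad \delta=T^{-1/2},\qquad \nu=m^{-10}.$$
The constant $D$ is chosen last, and none of $c,C,K$ depends on it.

W.o.p., at least half of the entries of $B$ satisfy $|B_k|\ge1/(2\sqrt M)$. Condition on $B$ and keep $\lceil M/2\rceil$ such neurons in the last layer. Except in §A.9, $M$ now denotes their number. The norm in Theorem 3.2 is at least $c\|G(s)\|_*/\sqrt M$, where
$$G(s)=\sum_is_id_ih_i^\top\in\mathbb R^{M\times m}.$$
Let $P=Mm$. We treat two kinds of coefficient vectors. Both lemmas hold w.o.p., simultaneously for all $W\in\mathcal W$ and all admissible $d_i$.

**Lemma 4.1 (Spread coefficients).** There is $k_*\in[M,Km]$ with the following property. Put $k_1=\lceil3k_*\log m\rceil$. If $\|s\|_1\le m^2$ and some set $H$ of at most $k_1$ indices satisfies
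$$\|s_{H^c}\|=1,\qquad \|s_{H^c}\|_\infty^2\le1/k_*,$$
then $\|G(s)\|_*\ge\delta m^{3/2}/2$.

**Lemma 4.2 (Sparse coefficients).** If $s$ has at most $k_1$ nonzero entries, then $\|G(s)\|_*\ge m\|s\|_1/K$.

*Proof of Theorem 3.2.* Let $\|s\|_1=1$. Order the entries by decreasing magnitude and put $\varrho_j=\sum_{i>j}s_i^2$.

If $\varrho_{k_1}\le1/(T^2n)$, the entries after the first $k_1$ have $\ell_1$ norm at most $1/T$. Since $\|d_ih_i^\top\|_*\le Km$, Lemma 4.2 gives $\|G(s)\|_*\ge m/K$.

Otherwise some $j<k_1$ has $s_{j+1}^2\le\varrho_j/k_*$. If none did, we would have $\varrho_{k_1}\le(1-1/k_*)^{k_1}\le m^{-3}$. Lemma 4.1, applied to $s/\sqrt{\varrho_j}$, gives $\|G(s)\|_*\ge\delta m^{3/2}/(2T\sqrt n)$.

Since $n\ge m$, both cases give the theorem with $C_0=14D$. ∎

Most of the work is in Lemma 4.1. We split $G$ into its mean over the input perturbation and a noise term, and prove three facts.

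- The noise barely changes as $W_L$ moves in its ball (§A.4).
- The mean may change greatly, but it is approximately a piecewise polynomial of degree $K$ in $W_L$ (§A.5).
- The noise is spread over a constant fraction of the $P$ available directions (§A.6).

If $G$ is small somewhere in the ball, then the pair formed by $W_L^0$ and the negative of the noise lies near the graph of a polynomial map. That graph has dimension $P$ in $\mathbb R^{2P}$ and has low degree, so this event is very unlikely.

### 4.2 Discussion of Innovation

Earlier analyses show that the Jacobian changes by less than its smallest singular value. We do not need such a bound for the mean, which carries all the structure of the points $u_i$. We use the randomness of the initialization to show that the mean cannot cancel the noise nearby.

The second new ingredient handles the discontinuity of $\sigma'$ at depth. Lemma A.3 finds a large subspace of input directions that do not move any lower-layer neuron close to its kink. Along that subspace the lower layers are affine, so the deep features contain an independent Gaussian component.

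The estimates in §A.2 follow Allen-Zhu et al. (2019). Counting cubes that meet an algebraic set is a classical technique (Yomdin and Comte, 2004). The momentum argument in §A.9 follows Cutkosky and Mehta (2020).

## 5 DISCUSSION

On smoothed data, the width needed to train a deep Leaky ReLU network agrees, up to logarithms, with the width needed to represent the labels.

The result has several limitations. It requires a perturbation of constant size in dimension $p\ge2m$, so it does not cover every separated dataset. The convergence theorem concerns Muon with an exponentially growing loss. We do not prove that plain gradient descent on the square loss stays in $\mathcal W$. The exponents $C_0,C_1$ are large, and we do not track their dependence on $L,\alpha,\tau$. Finally, the theorems concern training error and make no claim about generalization.

# Appendix

## A Proofs

### A.1 Notation

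Condition on $A$ and regard $z_i=Ax_i$ as the inputs. W.o.p. they are independent Gaussians with means of norm at most $2\sqrt m$ and common covariance $\Sigma$, where $cI\preceq\Sigma\preceq CI$.

We write $h(z)$ for $h_{L-1}$, $g(z)$ for $g_L$, and $w_k$ for the rows of $W_L$. The index $a$ runs over the neurons of all layers $1,\dots,L$, and $g_a$ is the preactivation of $a$. A superscript $0$ refers to $W^0$. The letter $\zeta$ denotes a standard Gaussian vector. Expectations are over inputs, with the weights fixed.

If an event holds w.o.p. jointly over $W^0$ and the inputs, Markov's inequality shows that, w.o.p. over $W^0$, it holds w.o.p. over the inputs. We call $W^0$ *typical* if this is so for the polynomially many events used below, and if $\|W_l^0\|\le4$ for $l<L$, $\|W_L^0\|\le K$, and all rows have norm at most $3/2$. Then $h$ and every $g_a$ are $C$-Lipschitz for all $W\in\mathcal W$. In §§A.3–A.6 and A.8, $W^0$ is fixed and typical.

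Besides Gaussian concentration, we use four known results.

**(T1)** A set of Gaussian width $w$ is covered by $e^{Cw^2/t^2}$ Euclidean balls of radius $t$. For a seminorm $|\cdot|$, the Euclidean unit ball is covered by $e^{C(\mathbb E|\zeta|)^2/t^2}$ balls of $|\cdot|$-radius $t$. These are the Sudakov and dual Sudakov inequalities (Ledoux and Talagrand, 1991, Chapter 3).

**(T2)** If $q\ge N$, then $q$ polynomials of degree at most $b\ge1$ in $N$ variables have at most $(Cbq/N)^N$ sign patterns (Warren, 1968; Pollack and Roy, 1993).

**(T3)** A Gaussian with covariance $\Sigma$, conditioned on a convex set, has covariance at most $\Sigma$ (Brascamp and Lieb, 1976).

**(T4)** A log-concave density on $\mathbb R^N$, $N\ge2$, with covariance $\Lambda$ is bounded by $(C\log N)^{N/2}(\det\Lambda)^{-1/2}$ (Klartag, 2023).

### A.2 Initialization

Let $\mathcal G$ be the set of $x\in\mathbb R^m$ at which the initial network has the following properties.

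- **(G1)** $\|x\|\le C\sqrt m$, and for each $t\ge m^{-1/2}$ at most $Ktm$ neurons have $|g_a^0(x)|\le t$.
- **(G2)** For $1\le j<l\le L$, every submatrix of $\partial g_l/\partial h_j$ with at most $q$ rows and $q$ columns has norm at most $K\sqrt{q/m}$.
- **(G3)** $\|\sum_a\lambda_a\nabla g_a^0(x)\|\ge\|\lambda\|/K$ whenever $\lambda$ has at most $m/K$ nonzero entries.
- **(G4)** $\|\partial h/\partial x\|_F^2\ge cm$.

**Lemma A.1.** A fixed $x$ with $\|x\|\asymp\sqrt m$ lies in $\mathcal G$ w.o.p.

*Proof.* We omit the superscript $0$. Given the previous layer, the entries of $g_l$ are i.i.d. centered Gaussians. So w.o.p. all layers have norm comparable to the square root of their width, all preactivations are at most $\log m$ in magnitude, a third of each layer is positive, and (G1) holds.

Condition on all preactivations. Then
$$W_{j+1}^\top v=\frac{\langle g_{j+1},v\rangle}{\|h_j\|^2}h_j+\Pi_j\widetilde W_{j+1}^\top v,$$
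where $\Pi_j$ projects onto $h_j^\perp$ and the $\widetilde W_j$ are independent copies of the initial matrices.

For (G2), fix $q$-sparse unit vectors $v,v'$. We have $(\partial g_l/\partial h_j)^\top v=W_{j+1}^\top y$, where $y$ is independent of $\widetilde W_{j+1}$ and $\|y\|\le K$ w.o.p. In the inner product with $v'$, the first term above contributes at most $K\sqrt{q/m}$. The second is Gaussian with variance at most $2\|y\|^2/m$. A union bound over nets of size $e^{Cq\log m}$ proves (G2).

For (G3), fix the support of $\lambda$, and let $\lambda^{(j)}$ be its part in layer $j$. Define
$$v_L=\lambda^{(L)},\qquad v_j=\lambda^{(j)}+\mathrm{diag}(\sigma'(g_j))W_{j+1}^\top v_{j+1},\qquad v_0=W_1^\top v_1=\sum_a\lambda_a\nabla g_a .$$
For $1\le j<L$, let $Q_j$ project onto the vectors orthogonal to $h_j$ and supported on positive neurons outside the support of $\lambda$. Its rank is at least $m/4$, and $Q_jv_j=\sigma_+Q_j\widetilde W_{j+1}^\top v_{j+1}$. Also $\Pi_0v_0=\Pi_0\widetilde W_1^\top v_1$.

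The vector $v_{j+1}$ ranges over a subspace of dimension at most $m/K$ that is independent of $\widetilde W_{j+1}$. Thus $\|v_j\|\ge c\|v_{j+1}\|$ for all $\lambda$ and $j$, with probability $1-e^{-cm}$. This survives a union bound over supports. Since $\|\lambda\|\le K\max_j\|v_j\|$, (G3) follows. Taking a single neuron gives $\|\nabla g_a\|\ge c$, which proves (G4). ∎

**Lemma A.2.** Let $z,z'$ be independent copies of $z_i$. W.o.p. the Gram matrix of $h^0(z),h^0(z')$ has eigenvalues in $[cm,Cm]$. Given these features, the pairs $(g_k^0(z),g_k^0(z'))$ are i.i.d. centered Gaussians with covariance between $cI$ and $CI$.

*Proof.* The Gram matrix of $z,z'$ has this property w.o.p. If $(X,X')$ is a nondegenerate Gaussian pair, then $\sigma(X)$ and $\sigma(X')$ are linearly independent in $L^2$. By compactness and Bernstein's inequality, the property passes from each layer to the next, with new constants. ∎

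### A.3 Perturbation

Let $z_i\in\mathcal G$ and $W\in\mathcal W$. The preactivation vectors move by at most $K\omega\sqrt m$. By (G1), all but $K\omega^{2/3}m$ neurons keep their sign and satisfy $|g_a|>\omega^{2/3}$. Hence, for admissible $d_i$,
$$\|d_i-d_i^0\|+\|J_i-J_i^0\|_F\le K\omega^{1/3}\sqrt m,\qquad \|d_ih_i^\top-d_i^0h_i^{0\top}\|_*\le K\omega^{1/3}m.\tag{1}$$
Here $J_i$ is the linear map that computes $h$ on the activation region of $z_i$.

**Lemma A.3 (Gaussian component).** There is $r_1=1/K$ with the following property. Let $\omega\le r\le r_1$ and $0<\rho\le r$. Let $x$ be within distance $2r\sqrt m$ of $\mathcal G$, and let $W\in\mathcal W$. There are a $C$-Lipschitz map $h^*$, an orthogonal projection $\Pi$, and a matrix $R=R\Pi$ with $\|R\|\le C$, none depending on $W_L$, such that:

1. $h^*(x+\rho\zeta)=h(x+\rho\zeta)$ w.o.p.
2. $h^*(y+\Pi v)=h^*(y)+Rv$ for all $y,v$.
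3. $\|R^\top(\lambda w_k+\lambda'w_{k'})\|\ge\|(\lambda,\lambda')\|/K$ for all $k\ne k'$.
4. All but $Kr^{2/3}m$ indices $k$ satisfy $|g_k(x+\rho\zeta)|>3\nu$ w.o.p.

*Proof.* Choose $x_0\in\mathcal G$ within distance $2r\sqrt m$ of $x$. Put $t=r^{2/3}$ and $\bar g_a=\mathbb Eg_a(x+\rho\zeta)$. Call $a$ *live* if $|\bar g_a|\le t$. Let $S$ consist of the live neurons and those for which $\bar g_a$ and $g_a^0(x_0)$ have different signs. Since $\sum_a(\bar g_a-g_a^0(x_0))^2\le Kr^2m$, (G1) gives $|S|\le Ktm$.

For small $r_1$ we have $t/\rho\ge\log m$. So w.o.p. every $g_a(x+\rho\zeta)$ is within $t/2$ of $\bar g_a$, which gives item 4. Define $h^*$ by replacing $\sigma$, at each non-live neuron below layer $L$, by the linear branch selected by $\bar g_a$. Item 1 follows.

Now also give slope zero to the live neurons below layer $L$. The resulting network is linear. Let $\langle\ell_a,\cdot\rangle$ be its preactivations and $J$ its map to layer $L-1$. Let $\Pi$ project onto the orthogonal complement of the $\ell_a$ with $a$ live and below layer $L$, and set $R=J\Pi$.

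By induction on the layer, adding $\Pi v$ to the input of $h^*$ adds $\langle\ell_a,\Pi v\rangle$ to the preactivation of $a$. Indeed, the live neurons do not move and the others respond linearly. This proves item 2.

Let $\lambda$ be supported on $S\cup\{k,k'\}$. In the matrix products defining $\sum_a\lambda_a\ell_a$, replace the weights by $W^0$, at a cost $K\omega\|\lambda\|$. The slopes differ from the initial slopes at $x_0$ only on $S$. Telescoping over layers and applying (G2) gives
$$\Big\|\sum_a\lambda_a\big(\ell_a-\nabla g_a^0(x_0)\big)\Big\|\le K(\omega+\sqrt t)\|\lambda\|.$$
For small $r_1$, (G3) now yields $\|\sum_a\lambda_a\ell_a\|\ge\|\lambda\|/K$. Minimize over the coefficients of the live lower neurons. Since $R^\top w_k=\Pi\ell_k$, this gives item 3. ∎

Write $z_i=z_i^-+r_1\zeta$, where $z_i^-$ is an independent Gaussian with covariance $\Sigma-r_1^2I$. It lies in $\mathcal G$ w.o.p., so the lemma has the following consequence.

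**(M)** Up to a negligible error in total variation, the law of $h(z_i)$ is a mixture of Gaussian laws. Under each of them, every pair $(g_k,g_{k'})$ with $k\neq k'$ has covariance at least $I/K$. The mixture has second moment at most $Cm$.

### A.4 Stability of the Noise

For a function $Y$, write $Y_\rho(x)=\mathbb EY(x+\rho\zeta)$.

**Lemma A.4.** For each $i$ and $r\in\{r_1,T^{-6}\}$, there is a set $\mathcal E$ that contains $z_i$ w.o.p. and has the following property. Let $Y$ be $m^{20}$-Lipschitz and let $\theta\ge1/m$. Suppose that every $x$ within distance $2r\sqrt m$ of $\mathcal G$ satisfies
$$\rho\|\nabla Y_\rho(x)\|\le\theta\quad(m^{-30}\le\rho\le r),\qquad \|\nabla Y_r(x)\|\le\theta .$$
Then $(Y(z_i)-\mathbb EY(z_i))1_{z_i\in\mathcal E}$ has subgaussian norm at most $K\theta$.

*Proof.* Write $z_i=z^-+\beta_{r^2}$, where $\beta$ is an independent Brownian motion. Reveal $z^-$ through another Brownian motion on a unit time interval, and then reveal $\beta$. Call the path *good* if the conditional probability of $z^-\notin\mathcal G$ never exceeds $m^{-50}$ and $\sup_t\|\beta_t\|\le2r\sqrt m$. By Doob's inequality, the path is good w.o.p.

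Consider the martingale of conditional expectations of $Y(z_i)$. In the first phase its integrand is $(\Sigma-r^2I)^{1/2}$ times the conditional mean of $\nabla Y_r(z^-)$. In the second it is $\nabla Y_\rho(z^-+\beta_t)$ with $\rho^2=r^2-t$. On a good path, the quadratic variation is therefore at most
$$C\theta^2+m^{-20}+\int_{m^{-60}}^{r^2}\theta^2\,\frac{du}{u}\le K\theta^2 .$$
The exponential martingale inequality gives subgaussian tails on good paths. Let $\mathcal E$ be the set of $z$ such that the path is good with probability at least $1/2$ given $z_i=z$. ∎

The set $\mathcal E$ does not depend on $Y$, so we may take union bounds over exponentially many functions.

Let $\mathcal W'\subset\mathcal W$ be obtained by adding to each $W_l^0$ a fixed $\nu^2$-net of the spectral ball of radius $\omega$. Rounding $W$ to $\mathcal W'$ moves preactivations by less than $\nu$. At points of $\mathcal W'$ we therefore use the threshold $2\nu$ in the definition of admissibility. Estimate (1) remains valid.

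Put $d_i^\circ=\sigma'(W_L^0h_i)$. This uses the current lower layers and the initial last layer. Define
$$\bar G(s)=\sum_is_i\,\mathbb E\big[\sigma'(W_Lh_i)h_i^\top\big],\qquad N(s)=\sum_is_i\big(d_i^\circ h_i^\top-\mathbb E\,d_i^\circ h_i^\top\big),$$
$$\mathcal V=\{V:\|V\|\le1,\ \max_i\|V\,\mathbb Eh_i\|_\infty\le1\},\qquad \mathcal Q=\{X:\langle X,V\rangle\le m^{3/2}\text{ for all }V\in\mathcal V\}.$$

The set $\mathcal Q$ is convex and symmetric, and it depends on the weights only through the lower layers. It contains every matrix of nuclear norm at most $m^{3/2}$. For a standard Gaussian matrix, both quantities in the definition of $\mathcal V$ have mean at most $K\sqrt m$. So $\mathcal Q$ has Gaussian width at most $Km^2$. By (T1), it is covered by $e^P$ balls of radius $K\sqrt P$. Consequently,
$$\mathcal Q\text{ is covered by }K^P\text{ unit cubes.}\tag{2}$$

**Lemma A.5.** W.o.p., for all $W\in\mathcal W'$, all admissible $d_i$ and all unit vectors $s$,
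$$N(s)\in K\mathcal Q,\qquad G(s)-\bar G(s)-N(s)\in\delta\mathcal Q .$$

*Proof.* Fix $W$, a matrix $V\in\mathcal V$ with rows $v_k$, and a sample. Put $\gamma=Vh$ and $g^\circ=W_L^0h$. Choose three smooth functions:

- $\chi_t$ is monotone and $C/t$-Lipschitz, and equals $\sigma'$ outside $[-t,t]$.
- $\varphi$ is $C/\nu$-Lipschitz, with $1_{[-2\nu,2\nu]}\le\varphi\le1_{[-3\nu,3\nu]}$.
- $\psi$ equals the identity on $[-T,T]$, with $|\psi|\le2T$, $0\le\psi'\le1$ and $|\psi''|\le C$.

For every admissible $d$, the quantity $m^{-1/2}\langle d-d^\circ,\gamma\rangle$ differs from
$$Y=m^{-1/2}\langle\chi_\nu(g)-\chi_\nu(g^\circ),\psi(\gamma)\rangle$$
by at most $C(Y'+Y'')$, where
$$Y'=Tm^{-1/2}\sum_k\big(\varphi(g_k)+\varphi(g_k^\circ)\big),\qquad Y''=m^{-1/2}\sum_{k:\,|\gamma_k|>T}|\gamma_k| .$$

*Clipping.* When $\|z\|\le C\sqrt m$, we have $Y''\le(C/T)\,\mathrm{dist}(\gamma,[-T/2,T/2]^M)$. This distance is $C$-Lipschitz in $z$. Since $\|\mathbb E\gamma\|_\infty\le1$, its mean is negligible, as is $\mathbb EY''$. So $Y''1_{\|z\|\le C\sqrt m}$ has subgaussian norm at most $C/T$.

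*The main term.* We check the hypotheses of Lemma A.4 with $r=T^{-6}$. Since $\nabla Y_\rho(x)=\mathbb E[Y(x+\rho\zeta)\zeta]/\rho$, replacing $h$ by $h^*$ changes this gradient negligibly. Condition on $(I-\Pi)\zeta$ and put $F=h^*(x+\rho(I-\Pi)\zeta)$. By Lemma A.3, the conditional mean of $\chi_\nu(g_k)\psi(\gamma_k)$ is
$$I(u,u',b)=\mathbb E\,\chi_\nu(u+\rho\langle b,\zeta\rangle)\,\psi(u'+\rho\langle b',\zeta\rangle),$$
where $u=\langle w_k,F\rangle$, $u'=\langle v_k,F\rangle$, $b=R^\top w_k$ and $b'=R^\top v_k$. Here $1/K\le\|b\|\le C$.

Let $\lambda=\langle b,b'\rangle/\|b\|^2$, and let $\pi$ be the density of $N(u,\rho^2\|b\|^2)$. Then
$$I=\int\chi_\nu(y)\,\pi(y)\,\mathbb E\psi\big(u'+\lambda(y-u)+\rho\langle b'-\lambda b,\zeta\rangle\big)\,dy .$$
Differentiating this formula does not differentiate $\chi_\nu$. It shows that the first derivatives of $I$ are at most $KT/\rho$ and the second derivatives are at most $KT/\rho^2$. Also $|\partial_{u'}I|\le1$. By item 4 of Lemma A.3, $\partial_uI$ is negligible in mean square for all but $Kr^{2/3}m$ indices $k$.

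Let $I^\circ$ be the same quantity for $W_L^0$, and collect the derivatives into vectors indexed by $k$. The gradient in $F$ of the conditional mean of $Y$ is
$$m^{-1/2}\big[W_L^\top\partial_uI-W_L^{0\top}\partial_uI^\circ+V^\top(\partial_{u'}I-\partial_{u'}I^\circ)\big].$$
The map $x\mapsto F$ is $C$-Lipschitz. Bounding the terms separately gives
$$\rho\|\nabla Y_\rho(x)\|\le KTr^{1/3}=K/T.$$
At $\rho=r$ we instead use the second derivatives, together with $\|b-b^\circ\|\le C\omega$ and $\mathbb E\|(W_L-W_L^0)F\|\le C\omega\sqrt m$. This gives
$$\|\nabla Y_r(x)\|\le KT\omega/r^2=K/T.$$

*The kink term.* The same calculation applies to $Y'$. At $\rho=r$, the small support of $\varphi$ bounds the gradient by $KT\nu/r^2$. By (M), $\mathbb EY'\le1/m$.

*The union bound.* Define
$$\Delta_i=m^{-1/2}\sup_{d_i}\big|\langle d_i-d_i^\circ,Vh_i\rangle-\mathbb E\langle\sigma'(W_Lh_i)-d_i^\circ,Vh_i\rangle\big| .$$
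Restricted to the sets of Lemma A.4, these variables are independent with subgaussian norms at most $K/T$. Thus, on those sets, $\sum_i\Delta_i^2\le Km^2/T^2$ except with probability $e^{-P\log^2m}$.

Take a union bound over the $e^{CP\log m}$ points of $\mathcal W'$ and over a $1/2$-net of $\mathcal V$ in its own norm, of size $5^P$. Cauchy–Schwarz in $s$ proves the second inclusion.

For the first inclusion, repeat the argument with $Y=m^{-1/2}\langle\chi_\nu(g^\circ),\psi(\gamma)\rangle$, with $r=r_1$, and with clipping level $\log m$. The first-derivative bound gives both hypotheses of Lemma A.4 with $\theta=K$. ∎

### A.5 Polynomial Approximation of the Mean

**Lemma A.6.** Fix the lower layers and a unit vector $s$. There is a list of $C^P$ polynomial maps $\mathbb R^P\to\mathbb R^P$ of degree at most $K$, constructed without reference to $W_L^0$, with the following property. If $W^0$ is typical and $W\in\mathcal W$, then some map $\Phi$ in the list satisfies $\|\bar G(s)-\Phi(W_L)\|_*\le1$.

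*Proof.* Take a Schwartz function whose Fourier transform equals $1$ on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Rescale it to frequency $\Omega$ and convolve it with $\sigma'$. The result $q$ satisfies $\|q^{(j)}\|_\infty\le C\Omega^j$ for all $j\ge0$. The function $\sigma'-q$ is integrable, and its Fourier transform is bounded and vanishes on $[-\Omega/2,\Omega/2]$.

Let $X$ be a standard normal variable. For a sufficiently large $\Omega\le K$, Plancherel's formula shows that $\mathbb E[(\sigma'-q)(u+vX)X^j]$ is negligible for $j=0,1$. This holds uniformly in $u$ and in the standard deviations $v$ that occur in (M). Hence $\mathbb E[(\sigma'-q)(\langle w_k,h_i\rangle)h_i]$ is negligible.

By (T1), the ball $\{\|w\|\le2\}$ is covered by $C^m$ sets, on each of which every $\langle w,\mathbb Eh_i\rangle$ stays within $\log m$ of a fixed number $t_i$. On such a set, replace $q$ by its Taylor polynomial $q_i$ at $t_i$ of degree $j-1$, where $j\ge\log^2m$. Since $\|\langle w,h_i\rangle-t_i\|_{L^{2j}}\le C\sqrt j$,
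$$\big\|\mathbb E[(q-q_i)(\langle w,h_i\rangle)h_i]\big\|\le C\sqrt m\,(C\Omega/\sqrt j)^j .$$
This is negligible for a suitable $j\le K$. The map $w\mapsto\sum_is_i\mathbb E[q_i(\langle w,h_i\rangle)h_i]$ is a polynomial. Choosing one covering set for each of the $M$ rows gives the list. ∎

### A.6 Anti-concentration of the Noise

**Lemma A.7.** There are a constant $c_2>0$ and an integer $k_0\in[M\log^3m,Km]$ such that the following holds w.o.p. For every subspace $E\subset\mathbb R^M$ of dimension at most $c_2M$, fewer than $k_0$ samples satisfy $\mathrm{dist}(d_i^0,E)\le\sqrt M/K$.

*Proof.* Work at $W^0$ and fix a sample. By (M), up to a negligible error $g_k$ has a density $\pi_k$ with $\|\pi_k'\|_\infty+\|\pi_k''\|_1\le K$. For $t=1/K$, Lemma A.2 and Chernoff's bound give
$$\sum_k\Pr(|g_k|\le t)\ge ctM,\qquad\sum_k\Pr(|g_k|\le t)^2\le Ct^2M .$$
Take $t$ small enough. By Cauchy–Schwarz, $\pi_k(0)\ge c$ for all $k$ in a set $S$ of size at least $2c_2M$.

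Two integrations by parts on each half-line give
$$\mathbb E[\sin(\Omega g_k)d_k]=(\sigma_+-\sigma_-)\pi_k(0)/\Omega+O(K/\Omega^2).$$
For a sufficiently large $\Omega\le K$, this is at least $c/\Omega$ for $k\in S$. For $k'\ne k$, (M) shows that $\sin(\Omega g_k)$ has negligible inner product with every function of $g_{k'}$ bounded by one.

Let $v$ be supported on $S$. Applying Cauchy–Schwarz to $\langle v,d\rangle$ and $\sum_kv_k\sin(\Omega g_k)$ yields $\mathbb E\langle v,d\rangle^2\ge\|v\|^2/K$. Sum this over an orthonormal basis of $\mathbb R^S\cap E^\perp$. Since $\|d\|\le\sqrt M$, we obtain $\mathbb E\,\mathrm{dist}(d,E)\ge\sqrt M/K$.

By (G1), replacing $d$ by $\chi_{t'}(g)$ changes this distance by at most $K\sqrt{t'm}$ on $\mathcal G$. Choose $t'=1/K$ so that this change is a small fraction of the lower bound. The modified distance is $K$-Lipschitz in the input, so it falls below half its mean with probability at most $e^{-m/K}$.

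A $1/m$-net of subspaces has size $e^{CM^2\log m}$. The union bound $e^{CM^2\log m}(ne^{-m/K})^{k_0}$ is negligible for a suitable $k_0\le Km$. ∎

Set $k_*=4k_0$. Let $\mathcal A$ be the event that all $z_i$ lie in $\mathcal G$ and the conclusion of Lemma A.7 holds.

**Lemma A.8.** Fix lower layers in $\mathcal W$ and a unit vector $s$ with $\|s\|_\infty^2\le1/k_*$. For every matrix $X$,
$$\Pr\big(\mathcal A\text{ and }\|N(s)-X\|_F\le\delta\sqrt P\big)\le K^P\delta^{cP}.$$
The same bound holds conditionally on the samples outside the support of $s$.

*Proof.* Only samples in the support of $s$ are considered. The activation patterns of the network $(W_1,\dots,W_{L-1},W_L^0)$ partition $\mathbb R^m$ into convex cells. By (T2), their number is at most $n_0=2^{Lm}(CM/m)^m\le K^m$.

Call a sample *thick* if its cell has probability at least $e^{-m}/n_0$ under the law of that sample. Each sample fails to be thick with probability at most $e^{-m}$. So at most $k_0$ samples fail, except with probability $(ne^{-m})^{k_0}\le\delta^P$.

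Condition on the cells of all these samples. The $z_i$ remain independent and log-concave. The $d_i^\circ$ are now fixed, and $h_i=J_iz_i$ with $J_i$ fixed. Thus $N(s)$ is log-concave with covariance
$$\Lambda=\sum_is_i^2\,d_i^\circ d_i^{\circ\top}\otimes J_i\Sigma_iJ_i^\top,$$
where $\Sigma_i$ is the conditional covariance of $z_i$.

By (1), the event $\mathcal A$ implies that $\|J_i\|_F^2\ge cm$ and that the conclusion of Lemma A.7 holds for the $d_i^\circ$. These properties depend only on the cells, so we may assume them.

For a thick sample the conditional density is at most $K^m$. Since Gaussians maximize entropy for a given covariance, $\det\Sigma_i\ge K^{-m}$. By (T3), $\Sigma_i\preceq CI$. Because $\|J_i\|\le C$, at least $2c_1m$ singular values of $J_i$ exceed $c$, for a constant $c_1>0$. At most $c_1m$ eigenvalues of $\Sigma_i$ are below $1/K$. Hence
$$J_i\Sigma_iJ_i^\top\succeq Q_i/K$$
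for an orthogonal projection $Q_i$ of rank at least $c_1m$.

Order the thick samples by decreasing $|s_i|$ and split them into consecutive groups of size $k_0$. Let $t_j$ be the smallest $|s_i|$ in the $j$th full group. Each $t_j$ dominates the next group, so
$$k_0\sum_jt_j^2\ge1-2k_0/k_*=1/2.$$

In each full group, Lemma A.7 lets us select $\lfloor c_2M\rfloor$ samples in turn, with each $d_i^\circ$ at distance at least $\sqrt M/K$ from the span of the earlier ones. Form the vectors $d_i^\circ\otimes e$, where $e$ runs over an orthonormal basis of the range of $Q_i$. There are $q\ge4c_3P$ of them, for a constant $c_3>0$. Their norms are at most $\sqrt M$, and their Gram–Schmidt lengths are at least $\sqrt M/K$.

The eigenvalues of their Gram matrix thus have sum at most $qM$ and product at least $(M/K)^q$. So at least half of them are at least $M/K$. For any orthogonal projection $Q$ of corank at most $c_3P$, summing over the groups gives
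$$\operatorname{tr}(Q\Lambda)\ge\sum_jt_j^2\,PM/K\ge P/K .$$
It follows that $\Lambda$ has at least $c_3P$ eigenvalues above $1/K$.

Project $N(s)$ onto the corresponding eigenspace. By (T4), the projection has density at most $K^P$. A ball of radius $\delta\sqrt P$ in that space has volume at most $(C\delta)^{c_3P}$. ∎

### A.7 Proof of Lemma 4.1

Round $W$ to $\mathcal W'$. For each $H$, round $s$ to an $m^{-10}$-net, in $\ell_1$, of the allowed vectors. This changes $G(s)$ by at most $1$ in nuclear norm. The number of choices for the lower-layer displacements, $H$ and $s$ is
$$e^{Cm^2\log m}\le e^{CP}.$$
This is the step that requires the wider last layer.

Fix one choice. Condition on $W_1^0,\dots,W_{L-1}^0$ and on the samples in $H$, and write $s'=s_{H^c}$. The matrix $W_L^0$ and the other samples remain random. We bound the probability of the following *failure event*: $W^0$ is typical, $\mathcal A$ and the conclusion of Lemma A.5 hold, and $\|G(s)\|_*\le\delta m^{3/2}$ for some $W_L$ in the net and some admissible $d_i$.

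**Part 1: the samples in $H$.** As $W_L$ ranges over all matrices, (T2) shows that the signs of $\langle w_k,h_i\rangle$, $i\in H$, take at most $(Ck_1/m)^{mM}\le K^P$ patterns. On the failure event, each $d_i$ differs from $\sigma'(W_Lh_i)$ in at most $K\omega^{2/3}m$ entries. Specifying these entries to accuracy $m^{-10}$ takes at most $\exp(Kk_1\omega^{2/3}m)\le e^P$ further choices. So $G(s_H)$ is within nuclear distance $1$ of a fixed list of $K^P$ matrices.

Add these matrices to the maps of Lemma A.6 for $s'$. We obtain a list of $K^P$ polynomial maps of degree $K$, independent of the remaining randomness. By Lemma A.5, on the failure event some $\Phi$ in this list satisfies
$$-N(s')\in\Phi(W_L)+3\delta\mathcal Q,\qquad\Phi(W_L)\in K\mathcal Q .\tag{3}$$

**Part 2: counting cubes.** We have $\|\sqrt m\,W_L\|_F\le2\sqrt P$. By (2) and (3), the point $(\sqrt m\,W_L,\Phi(W_L))$ lies in a fixed union of $K^P$ unit cubes in $\mathbb R^{2P}$. Subdivide these into cubes of side $\delta$.

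Within one unit cube, the small cube containing the point is determined by the signs of $O(P/\delta)$ polynomials of degree $K$ in the $P$ entries of $W_L$. By (T2), the graph of $\Phi$ meets at most $(K/\delta)^P$ of these small cubes. The same bound, with a larger $K$, holds in total over all unit cubes and all maps in the list.

**Part 3: the probability for one cube.** Fix one of the small cubes. If it contains the point, then $\sqrt m\,W_L^0$ lies in a fixed Frobenius ball of radius $2\delta\sqrt P$, because $\sqrt m\,\|W_L-W_L^0\|_F\le\omega m$. The entries of $\sqrt m\,W_L^0$ are independent $N(0,2)$, so this has probability at most $(C\delta)^P$.

By (2) and (3), $N(s')$ must also lie in a fixed union of $K^P$ cubes of side $\delta$. Given a typical $W^0$, Lemma A.8 bounds the probability that this and $\mathcal A$ both occur by $K^P\delta^{cP}$.

Summing over cubes and over the initial choices, the total failure probability is at most
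$$e^{CP}\,(K/\delta)^P\,(C\delta)^P\,K^P\delta^{cP}\le(K\delta^c)^P .$$
For large $D$ this is at most $e^{-P}$. ∎

### A.8 Proof of Lemma 4.2

By (1), it suffices to treat $W=W^0$ and $d_i=d_i^0$. Let $z_j',z_j''$ be independent copies of $z_j$, and set
$$b_j=h(z_j)-h(z_j'),\qquad a_j=W_L^0b_j.$$
These vectors are centered, $K$-subgaussian and independent across $j$. With primes denoting evaluation at $z_j'$,
$$\langle h_j,b_j\rangle=\tfrac12\|b_j\|^2+\tfrac12\big(\|h_j\|^2-\|h_j'\|^2\big),$$
$$\langle d_j,a_j\rangle=(\sigma_+-\sigma_-)\sum_k|g_k'|1_{g_kg_k'<0}+\sum_k\big(\sigma(g_k)-\sigma(g_k')\big).$$
By Lemma A.2, the first terms are w.o.p. at least $cm$ and $cM$, respectively. By Gaussian concentration, the second terms are at most $K\sqrt m$ in magnitude. For $i\ne j$, independence gives $|\langle d_i,a_j\rangle\langle h_i,b_j\rangle|\le Km$ w.o.p. A net argument shows that every matrix formed from at most $m$ of the $b_j$ has norm at most $K\sqrt m$.

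There is therefore $k=\lfloor m/K\rfloor$ with the following property. W.o.p., for all $|S|\le k$ and all signs $\epsilon_j$, the matrix $U=\sum_{j\in S}\epsilon_ja_jb_j^\top$ satisfies
$$\|U\|\le Km,\qquad \epsilon_id_i^\top Uh_i\ge m^2\quad(i\in S),\qquad |d_i^\top Uh_i|\le m^2/4\quad(i\notin S).\tag{4}$$
The last bound also holds at every $z_i''$.

Let $\|s\|_1=1$, and let $S_0$ index its $\lceil\sqrt m\rceil$ largest entries. If $\|s_{S_0}\|_1\ge1/2$, apply (4) with $S=S_0$ and the signs of $s$. Then $\langle G(s),U\rangle\ge m^2/4$, which proves the claim.

Otherwise let $S$ index the next $k$ largest entries. Sparsity gives $\|s_S\|_1\ge k/(2k_1)\ge1/K$. Let $G''$ be the version of $G$ formed from the $z_i''$. The triangle inequality and (4) give
$$\mathbb E\big[\|G(s)\|_*\mid(z_i)_{i\in S_0}\big]\ge\tfrac12\,\mathbb E\|G(s_S)-G''(s_S)\|_*\ge m/K .$$

Replace $d_i$ by $\chi_t(g(z_i))$, and project each $z_i$ onto the ball of radius $C\sqrt m$. By (G1), this changes the norm by at most $K\sqrt t\,m$ when all inputs lie in $\mathcal G$. Up to a negligible error, it changes the conditional mean by at most the same amount. Choose $t=1/K$ so that these changes are small compared with the lower bound.

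As a function of the samples outside $S_0$, the modified norm is Lipschitz with constant $K\sqrt m\,\|s_{S_0^c}\|\le Km^{1/4}$. An $m^{-10}$-net of the $k_1$-sparse vectors under consideration has size $e^{Km}$. By Gaussian concentration, w.o.p. every deviation from the conditional mean over this net is at most $Km^{3/4}$. This is $o(m/K)$, which completes the proof. ∎

### A.9 Proof of Theorem 3.1

If $n<m$, apply Theorem 3.2 after adding dummy samples with coefficient zero. Work on the event of that theorem, and let $\Gamma$ be the factor multiplying $\|s\|_1$. For large $C_1$ we have $\Gamma\ge\omega^{-1}\log^2m$. W.o.p., $|f(x_i;W^0)|\le\log m$ for all $i$, so $\mathcal F(W^0)\le C\log m$ for all labels. The first $\lfloor\omega/\eta\rfloor$ iterates lie in $\mathcal W$, since each step has spectral norm at most $\eta$.

**The smoothed objective.** The derivative of $\mathcal F$ with respect to the $i$th output is $s_i=\sinh(e_i)/(1+\mathcal L)$. With $\phi=\cosh e-1$ we have $\sinh^2e=\phi^2+2\phi$, and hence
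$$\tfrac12\min(1,\sqrt{\mathcal L})\le\|s\|_1\le n .$$
Near $\mathcal W$, the function $\mathcal F$ is $m^3$-Lipschitz, and $W\mapsto s$ is $m^6$-Lipschitz from the Frobenius norm to $\ell_1$.

Let $\bar{\mathcal F}(W)=\mathbb E_\xi\mathcal F(W+\xi)$. Then $|\bar{\mathcal F}-\mathcal F|\le\varepsilon$, and $\nabla\bar{\mathcal F}$ is $(m^C/\varepsilon)$-Lipschitz. The perturbation $\xi$ moves every preactivation by less than $m^{-10}$, so the averaged slopes $\mathbb E_\xi d_i(W+\xi)$ are admissible at $W$. Theorem 3.2 gives
$$\|\nabla_{W_L}\bar{\mathcal F}(W)\|_*\ge\Gamma\|s\|_1-\varepsilon\qquad(W\in\mathcal W).\tag{5}$$

**The momentum.** The error $Z^t-\nabla\bar{\mathcal F}(W^t)$ is the sum of an initial transient, a weighted sum of bounded martingale differences, and a drift term. By Azuma's inequality, w.o.p. for all $t\le\omega/\eta$,
$$\sum_l\|Z_l^t-\nabla_{W_l}\bar{\mathcal F}(W^t)\|_*\le m^C\Big(e^{-\mu t}+\sqrt\mu\,\log\frac1\mu+\frac{\eta}{\mu\varepsilon}\Big).$$
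For large $C_1$ this is at most $\varepsilon$ once $t\ge\mu^{-2}$. During the first $\lceil\mu^{-2}\rceil$ steps, the weights move by at most $2\mu$ and $\bar{\mathcal F}$ changes by at most $1$.

**Descent.** For any matrices $X,Z$ we have $\langle X,\mathrm{polar}(Z)\rangle\ge\|X\|_*-2\|X-Z\|_*$. For $t\ge\mu^{-2}$, smoothness therefore gives
$$\bar{\mathcal F}(W^{t+1})\le\bar{\mathcal F}(W^t)-\eta\Big(\sum_l\|\nabla_{W_l}\bar{\mathcal F}(W^t)\|_*-3\varepsilon\Big).$$
While $\mathcal L(W^t)>\varepsilon$, we have $\|s\|_1\ge\varepsilon/2$ and $\bar{\mathcal F}\le2\mathcal L$. By (5),
$$\bar{\mathcal F}(W^{t+1})\le\bar{\mathcal F}(W^t)-\frac{\eta\Gamma}{8}\min\Big(1,\sqrt{\bar{\mathcal F}(W^t)}\Big).$$
Since $\bar{\mathcal F}\ge0$, this can hold for at most $C\log m/(\eta\Gamma)$ consecutive steps. Together with the initial $\lceil\mu^{-2}\rceil$ steps, that is fewer than $\omega/\eta$. Hence some iterate with $t\le\omega/\eta$ satisfies $\mathcal L(W^t)\le\varepsilon$. ∎
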